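# Matrix Completion and Decomposition under Local Phase Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ringh, and Qiu proved that completion and decomposition in a cone of phase-bounded matrices reduce to cliques exactly when the pattern is chordal. Their theorem places one phase interval on the whole matrix. We give every index its own interval and determine all patterns and intervals for which the reduction holds: a certain auxiliary graph must be chordal at every angle. We also show that a partial matrix with a chordal pattern has a single completion whose extreme phases are optimal on all subtrees of a given clique tree at once. Both results come from a lemma that glues positive semidefinite completions chosen at different angles. Finally, we characterize a central completion by a nonsingular linear system and by a maximum determinant property.

## 1. Introduction

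Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$. A *partial matrix with pattern* $\mathcal G$ has prescribed entries on the diagonal and at the positions $(i,j)$ for which $\{i,j\}$ is an edge. Given a cone of matrices, the *completion problem* asks whether the other entries can be filled in to produce a member of the cone. The *decomposition problem* starts from a member of the cone that vanishes off the pattern, and asks whether it is a sum of members supported on cliques.

### 1.1. PSD and phase-bounded completion and decomposition

For the cone of positive semidefinite (PSD) matrices, Grone, Johnson, Sá, and Wolkowicz [6] showed that positivity of the specified principal blocks guarantees a completion precisely for chordal patterns. The decomposition theorem, and the duality between the two problems, are in [1, 9].

Johnson and Lundquist [8] and Hadwin, Harrison, and Ward [7] studied numerical ranges of partial matrices. For chordal patterns, the intersection of the numerical ranges of all completions is the convex hull of the numerical ranges of the specified blocks. In general no single completion attains this set.

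Wang, Chen, Khong, and Qiu [11] treated banded patterns in the cone $\mathbf{SS}[\alpha,\beta]$ of matrices whose numerical range lies in the sector between the angles $\alpha$ and $\beta$. The work closest to ours is that of Zhang, Ringh, and Qiu [12]. For $0<\beta-\alpha<\pi$, their main theorem [12, Thm. 4.5] states that the completion property, the decomposition property, and chordality are equivalent. Their proof identifies $\mathbf{SS}[\alpha,\beta]$ with $\mathbf{PSD}\times\mathbf{PSD}$, which splits each problem into two independent PSD problems. We know of no later strengthening of that theorem.

### 1.2. Problem formulation with local phase bounds

A single interval is dictated by the worst block of the data. A completion that respects it can have large phases on a part of the matrix where all the data have small phases (Example 4.6). This leads to two questions.

1. Give each index $i$ an interval $[\alpha_i,\beta_i]$, and bound each principal submatrix by the intervals of its own indices. For which graphs and intervals do completion and decomposition still reduce to cliques?
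2. For a chordal pattern, can one completion have the best possible extreme phases on the whole matrix and on its parts simultaneously?

Theorem 4.2 answers the first question by a necessary and sufficient condition. The main theorem of [12] is the case of equal intervals. Theorem 4.5 answers the second question affirmatively for all subtrees of a clique tree, with no assumption on the entries. The completion theorem of [12] gives this for the whole tree only.

In both questions the PSD constraints at many angles share the same unknowns, so the problem no longer splits. We handle this coupling by an averaging argument over the angles.

### 1.3. Outline

Section 2 collects facts about graphs and cones. Section 3 defines local phase bounds and proves the gluing lemma. Section 4 contains the main results, together with a proposition showing that sectors cannot be replaced by other convex regions. Section 5 treats the central completion, and Section 6 concludes.

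## 2. Preliminaries

### 2.1. Nomenclature

The imaginary unit is $\mathbf i$, and angles lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $A^{\mathsf H}$ for the conjugate transpose, $A^\dagger$ for the pseudoinverse, $A[U,U']$ for a submatrix, and $A[U]=A[U,U]$. The empty matrix counts as positive definite with determinant $1$. The numerical range is $W(A)=\{x^{\mathsf H}Ax:\|x\|=1\}$. We put
$$A_\theta=\tfrac12\big(e^{-\mathbf i\theta}A+e^{\mathbf i\theta}A^{\mathsf H}\big),\qquad\text{so that}\qquad x^{\mathsf H}A_\theta x=\operatorname{Re}\big(e^{-\mathbf i\theta}x^{\mathsf H}Ax\big).$$
If $A$ is partial, then $A_\theta$ is a partial Hermitian matrix with the same pattern. A *non-edge* is a pair of distinct nonadjacent vertices. The matrices that vanish at all non-edges form the space $\mathbb M_{\mathcal G}$.

### 2.2. Chordal graphs

The subgraph induced by $U$ is $\mathcal G(U)$. A *hole* is an induced cycle with at least four vertices, and a graph is *chordal* if it has no hole.

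A *clique tree* of $\mathcal G$ is a finite tree $\mathcal T$ with a nonempty clique $K_t$, not necessarily maximal, at each node. We require that every vertex and every edge lie in some $K_t$, and that each set $\mathcal T_i=\{t:i\in K_t\}$ be a subtree. A graph is chordal if and only if it has a clique tree [5]. Pairwise intersecting subtrees of a tree share a node (the Helly property). Hence every clique lies in some $K_t$.

**Lemma 2.1** ([6]). *A partial Hermitian matrix with a chordal pattern has a PSD completion if all its specified principal submatrices are PSD.*

A vertex is *simplicial* if its neighbors form a clique. Dirac [3] proved that a chordal graph that is not complete has two nonadjacent simplicial vertices. We need a well-known consequence.

**Lemma 2.2.** *If a vertex $z$ of a chordal graph is not adjacent to all other vertices, then some simplicial vertex is neither equal nor adjacent to $z$.*

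*Proof.* Delete $z$ and its neighbors, and let $A$ be a component of what remains. Let $S$ be the set of vertices outside $A$ with a neighbor in $A$. All of them are adjacent to $z$. Two nonadjacent vertices of $S$, a shortest path joining them through $A$, and $z$ would form a hole. So $S\cup\{z\}$ is a clique. By Dirac's theorem, the graph induced by $A\cup S\cup\{z\}$ has a simplicial vertex in $A$. All its neighbors in the original graph lie in $A\cup S$. ∎

### 2.3. Cones and dual cones

We give $\mathbb C^{n\times n}$ the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^{\mathsf H}B)$. The dual of a cone $\mathbf A$ is $\mathbf A^*=\{B:\langle A,B\rangle\ge0\text{ for all }A\in\mathbf A\}$.

If $\mathbf A$ is a closed convex cone and $\mathbf L$ is a subspace, then $\mathbf A^{**}=\mathbf A$ and $(\mathbf A+\mathbf L)^*=\mathbf A^*\cap\mathbf L^\perp$. If moreover $\mathbf A\cap\mathbf L$ is a subspace, then $\mathbf A+\mathbf L$ is closed [10, Cor. 9.1.3]. A compact set on which some linear functional is strictly positive generates a closed convex cone.

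## 3. From one phase bound to local phase bounds

For a closed convex cone $\Sigma\subseteq\mathbb C$, let
$$J(\Sigma)=\{\theta\in\mathbb T:\operatorname{Re}(e^{-\mathbf i\theta}z)\ge0\text{ for all }z\in\Sigma\}.$$
This set is empty, a closed arc of length in $[0,\pi]$, a pair of antipodal points, or $\mathbb T$. By separation,
$$W(C)\subseteq\Sigma\iff C_\theta\succeq0\ \text{ for all }\theta\in J(\Sigma).\tag{3.1}$$

For $0<\beta-\alpha<\pi$, the sector $\Sigma[\alpha,\beta]=\{re^{\mathbf i\phi}:r\ge0,\ \alpha\le\phi\le\beta\}$ has $J(\Sigma[\alpha,\beta])=[\beta-\frac\pi2,\alpha+\frac\pi2]$. The phase-bounded cone of [12] is
$$\mathbf{SS}[\alpha,\beta]=\{C:W(C)\subseteq\Sigma[\alpha,\beta]\}.$$
We write $\sigma(C)$ for the smallest closed convex cone containing $W(C)$. When $\sigma(C)=\Sigma[\alpha,\beta]$, the numbers $\alpha$ and $\beta$ are the smallest and largest phases of $C$.

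Now fix $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^n$ with $0<\beta_i-\alpha_i<\pi$ for all $i$. No relation between different indices is assumed. For nonempty $U\subseteq\mathcal V$, put
$$\Sigma_U=\sum_{i\in U}\Sigma[\alpha_i,\beta_i],\qquad J_i=[\beta_i-\tfrac\pi2,\alpha_i+\tfrac\pi2]\subseteq\mathbb T,\qquad J_U=J(\Sigma_U)=\bigcap_{i\in U}J_i.$$

**Definition 3.1.** The *locally phase-bounded cone* is
$$\mathbf{SS}[\boldsymbol\alpha,\boldsymbol\beta]=\{C:W(C[U])\subseteq\Sigma_U\text{ for all nonempty }U\subseteq\mathcal V\}.$$

If $\max_i\beta_i-\min_i\alpha_i<\pi$, this says that each $C[U]$ has its phases in $[\min_{i\in U}\alpha_i,\max_{i\in U}\beta_i]$. Equal intervals give $\mathbf{SS}[\alpha,\beta]$. Define
$$\mathcal V_\theta=\{i:\theta\in J_i\},\qquad \mathcal V^\circ_\theta=\{i:\theta\in\operatorname{int}J_i\}.$$
Since $\theta\in J_U$ exactly when $U\subseteq\mathcal V_\theta$, (3.1) gives
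$$C\in\mathbf{SS}[\boldsymbol\alpha,\boldsymbol\beta]\iff C_\theta[\mathcal V_\theta]\succeq0\ \text{ for all }\theta.\tag{3.2}$$

**Remark 3.2.** These cones are not in general linearly isomorphic to $\mathbf{PSD}\times\mathbf{PSD}$, so they fall outside the extension in [12, Rem. 4.8]. For $n=2$ and $\alpha_2<\alpha_1<\beta_1<\beta_2$, the cone is $\{C\in\mathbf{SS}[\alpha_2,\beta_2]:C_{11}\in\Sigma[\alpha_1,\beta_1]\}$. It has a face of codimension one through $e^{\mathbf i\alpha_1}I$. A product of two $2\times2$ PSD cones has no such face.

We next reduce a general family of phase constraints to extension problems at single angles. Let $C$ be a partial matrix with pattern $\mathcal G$. Consider finitely many pairs $(U_a,\Sigma_a)$, where $U_a\subseteq\mathcal V$ and $\Sigma_a\subseteq\mathbb C$ is a closed convex cone, and put $J_a=J(\Sigma_a)$.

Call a Hermitian completion $X$ of $C_\theta$ *feasible at $\theta$* if $X[U_a]\succeq0$ whenever $\theta\in J_a$. Call it *weakly feasible at $\theta$* if $X[U_a]\succeq0$ whenever $\theta\in\operatorname{int}J_a$.

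**Lemma 3.3** (Gluing). *Assume the following.*

- *(H1) For each non-edge $\{i,j\}$, one of the sets $J_a$ with $i,j\in U_a$ contains all the others. Denote it by $J_{ij}$.*
- *(H2) At each angle there is a feasible matrix.*
- *(H3) If $Y$ is weakly feasible at $\theta$, then some $X$ that is feasible at $\theta$ has $X_{ij}=Y_{ij}$ for all non-edges with $\theta\in\operatorname{int}J_{ij}$.*

*Then $C$ has a completion $F$ with $W(F[U_a])\subseteq\Sigma_a$ for all $a$.*

*Proof.* An entry at a non-edge with $\theta\notin J_{ij}$ plays no role in feasibility at $\theta$. Let $\mathcal X_\theta$ be the set of feasible matrices in which all such entries are zero. The matrices in (H2) and (H3) may be taken from $\mathcal X_\theta$. Every other unspecified entry satisfies $|X_{ij}|^2\le X_{ii}X_{jj}$, and the diagonal is fixed. So $\mathcal X_\theta$ is nonempty, compact, and convex.

*Step 1: a grid of angles.* Choose cyclically ordered angles $\theta_k$, $k\in\mathbb Z/N\mathbb Z$, with gaps smaller than $\pi/2$, that include all boundary points of all $J_a$. There are $p_k,q_k>0$ with $e^{\mathbf i\theta_k}=p_ke^{\mathbf i\theta_{k-1}}+q_ke^{\mathbf i\theta_{k+1}}$. Therefore
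$$A_{\theta_k}=p_kA_{\theta_{k-1}}+q_kA_{\theta_{k+1}}\tag{3.3}$$
for every full or partial matrix $A$.

If $\theta_k\in\operatorname{int}J_a$, then $\theta_{k\pm1}\in J_a$ by the choice of the grid. It follows that for any $X_{k\pm1}\in\mathcal X_{\theta_{k\pm1}}$, the matrix $p_kX_{k-1}+q_kX_{k+1}$ is a completion of $C_{\theta_k}$ and is weakly feasible at $\theta_k$.

*Step 2: averaging.* Start from arbitrary $X_k^{(0)}\in\mathcal X_{\theta_k}$. Obtain $X_k^{(m+1)}\in\mathcal X_{\theta_k}$ by applying (H3) to $p_kX^{(m)}_{k-1}+q_kX^{(m)}_{k+1}$. As in the usual proof of the Markov–Kakutani theorem, form the means
$$Z_k^{(M)}=\frac1M\sum_{m=0}^{M-1}X_k^{(m)}\in\mathcal X_{\theta_k}.$$
For a non-edge with $\theta_k\in\operatorname{int}J_{ij}$, telescoping gives
$$\big(Z^{(M)}_k-p_kZ^{(M)}_{k-1}-q_kZ^{(M)}_{k+1}\big)_{ij}=\frac1M\big(X_k^{(0)}-X_k^{(M)}\big)_{ij}\longrightarrow0.$$
Passing to a convergent subsequence, we obtain $X_k\in\mathcal X_{\theta_k}$ with
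$$(X_k)_{ij}=p_k(X_{k-1})_{ij}+q_k(X_{k+1})_{ij}\quad\text{whenever }\theta_k\in\operatorname{int}J_{ij}.\tag{3.4}$$

*Step 3: the completion.* For each non-edge we choose $F_{ij}$ and $F_{ji}$ so that
$$(F_{\theta_k})_{ij}=\tfrac12\big(e^{-\mathbf i\theta_k}F_{ij}+e^{\mathbf i\theta_k}\overline{F_{ji}}\big)=(X_k)_{ij}\quad\text{for all }\theta_k\in J_{ij}.\tag{3.5}$$
This is clearly possible if $J_{ij}$ has at most one point.

If $J_{ij}$ is an arc of positive length at most $\pi$, solve (3.5) at its first two grid points, which are distinct and not antipodal. By (3.3) and (3.4), the two sides of (3.5) obey the same recurrence. They therefore agree at all grid points of the arc.

In the remaining cases $J_{ij}=J_{ij}+\pi$. Since $C_{\theta+\pi}=-C_\theta$, (H2) forces $(C_\theta)_{ii}=0$ on $J_{ij}$. Hence $(X_k)_{ij}=0$ there, and we take $F_{ij}=F_{ji}=0$.

By (H1) and (3.5), $F_{\theta_k}[U_a]=X_k[U_a]\succeq0$ whenever $\theta_k\in J_a$. Any other $\theta\in J_a$ lies between two consecutive grid points that belong to $J_a$. Then $F_\theta$ is a positive combination of the two corresponding matrices, so $F_\theta[U_a]\succeq0$. Now apply (3.1). ∎

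## 4. Completability and decomposability under local phase bounds

Call $e^{\mathbf i\theta}xx^{\mathsf H}$ an *atom* if $\|x\|=1$ and $\theta\in J_i$ for every $i$ with $x_i\ne0$. Thus an atom is a rank-one matrix whose phase is allowed by each index it involves. Let $\mathbf R$ be the convex cone generated by the atoms. Suppressing $\boldsymbol\alpha,\boldsymbol\beta$ from the notation, we define four cones:
$$\begin{aligned}
\mathbf K_{\mathcal G}&=\mathbf{SS}[\boldsymbol\alpha,\boldsymbol\beta]+\mathbb M_{\mathcal G}^\perp,\\
\mathbf{PSS}_{\mathcal G}&=\{C:W(C[K])\subseteq\Sigma_K\text{ for all cliques }K\},\\
\mathbf R_{\mathcal G}&=\mathbf R\cap\mathbb M_{\mathcal G},\\
\mathbf D_{\mathcal G}&=\text{the convex cone generated by the atoms supported on cliques.}
\end{aligned}$$
Membership in the first two depends only on the entries in the pattern, so we also regard their elements as partial matrices. They consist of the completable matrices and of the matrices that pass the clique test. The last two consist of the sparse and of the decomposable elements of $\mathbf R$.

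**Proposition 4.1.** *The four cones are closed and convex. They satisfy $\mathbf K_{\mathcal G}\subseteq\mathbf{PSS}_{\mathcal G}$, $\mathbf D_{\mathcal G}\subseteq\mathbf R_{\mathcal G}$, and*
$$\mathbf K_{\mathcal G}^*=\mathbf R_{\mathcal G},\qquad\mathbf{PSS}_{\mathcal G}^*=\mathbf D_{\mathcal G}.$$

*Proof.* Convexity and the inclusions are clear. The atoms form a compact set, as do the atoms supported on cliques. Let $\gamma_i$ be the midpoint of $J_i$. Each $J_i$ is shorter than $\pi$, so every atom satisfies
$$\langle e^{\mathbf i\theta}xx^{\mathsf H},\operatorname{diag}(e^{\mathbf i\gamma_i})\rangle=\sum_i|x_i|^2\cos(\theta-\gamma_i)>0.$$
Hence $\mathbf R$, $\mathbf R_{\mathcal G}$, and $\mathbf D_{\mathcal G}$ are closed.

Since $\langle e^{\mathbf i\theta}xx^{\mathsf H},C\rangle=x^{\mathsf H}C_\theta x$, we have $\mathbf{SS}[\boldsymbol\alpha,\boldsymbol\beta]=\mathbf R^*$ and $\mathbf{PSS}_{\mathcal G}=\mathbf D_{\mathcal G}^*$. Both duality relations follow from Section 2.3.

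Finally, let $B\in\mathbf{SS}[\boldsymbol\alpha,\boldsymbol\beta]\cap\mathbb M_{\mathcal G}^\perp$. Each $B_\theta[\mathcal V_\theta]$ is PSD with zero diagonal and so vanishes. Thus $-B$ lies in the same intersection. The intersection is therefore a subspace, and $\mathbf K_{\mathcal G}$ is closed. ∎

For each angle $\theta$, let $\mathcal G_\theta$ be the graph obtained from $\mathcal G(\mathcal V_\theta)$ by adding one vertex $\infty$, adjacent exactly to the vertices of $\mathcal V_\theta^\circ$.

**Theorem 4.2.** *Let $\mathcal G$ be any graph, and let $0<\beta_i-\alpha_i<\pi$ for all $i$. The following are equivalent.*

1. *$\mathcal G_\theta$ is chordal for every $\theta$.*
2. *$\mathbf D_{\mathcal G}=\mathbf R_{\mathcal G}$.*
3. *$\mathbf K_{\mathcal G}=\mathbf{PSS}_{\mathcal G}$.*

*Proof.* Statements 2 and 3 are equivalent by Proposition 4.1.

**1 ⇒ 3.** Let $C\in\mathbf{PSS}_{\mathcal G}$, so that $C_\theta[K]\succeq0$ for every clique $K\subseteq\mathcal V_\theta$. We apply Lemma 3.3 to all pairs $(U,\Sigma_U)$. Feasibility means $X[\mathcal V_\theta]\succeq0$, and weak feasibility means $X[\mathcal V^\circ_\theta]\succeq0$. Condition (H1) holds with $J_{ij}=J_i\cap J_j$. Condition (H2) follows from Lemma 2.1, since $\mathcal G(\mathcal V_\theta)$ is chordal.

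To verify (H3), fix $\theta$. Apply Lemma 2.2 repeatedly to $\mathcal G_\theta$ with $z=\infty$, each time deleting the vertex found. Listing the deleted vertices in reverse order gives $\mathcal V_\theta\setminus\mathcal V^\circ_\theta=\{v_1,\dots,v_d\}$, where the neighbors of $v_r$ in
$$U_r=\mathcal V_\theta^\circ\cup\{v_1,\dots,v_{r-1}\}$$
form a clique $N_r$.

Put $b_r=C_\theta[N_r,v_r]$. Let $w_r\in\mathbb C^{U_r}$ equal $C_\theta[N_r]^\dagger b_r$ on $N_r$ and zero elsewhere. Because $C_\theta[N_r\cup\{v_r\}]\succeq0$, the vector $b_r$ is in the range of $C_\theta[N_r]$, and
$$s_r:=(C_\theta)_{v_rv_r}-b_r^{\mathsf H}C_\theta[N_r]^\dagger b_r\ge0.$$

Given a weakly feasible $Y$, set $X[U_1]=Y[U_1]$. Extend $X$ as a Hermitian matrix with the prescribed diagonal by
$$X[U_r,v_r]=X[U_r]\,w_r,\qquad r=1,\dots,d.\tag{4.1}$$
On $N_r$ the right side equals $b_r$, so the specified entries are respected. Moreover,
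$$\begin{bmatrix}y\\ \xi\end{bmatrix}^{\mathsf H}X[U_{r+1}]\begin{bmatrix}y\\ \xi\end{bmatrix}=(y+\xi w_r)^{\mathsf H}X[U_r](y+\xi w_r)+s_r|\xi|^2.\tag{4.2}$$
By induction $X[\mathcal V_\theta]\succeq0$. Filling the remaining unspecified entries with zeros proves (H3).

**3 ⇒ 1.** Suppose that some $\mathcal G_\theta$ has a hole. We first find an angle $\theta$ and vertices $k_0,\dots,k_m\in\mathcal V_\theta$, with $k_1,\dots,k_{m-1}\notin\mathcal V^\circ_\theta$, such that one of the following holds:

- (a) $m\ge2$, the vertices form an induced path of $\mathcal G$ in this order, and $k_0,k_m\in\mathcal V^\circ_\theta$;
- (b) $m\ge3$, and the vertices form a hole of $\mathcal G$ in this order.

A hole through $\infty$ gives (a). Otherwise we have a hole $Z$ of $\mathcal G$ with $J_Z\neq\emptyset$. Replace $\theta$ by an endpoint of $J_Z$. Then $Z\subseteq\mathcal V_\theta$ and $Z\not\subseteq\mathcal V^\circ_\theta$. If $Z\cap\mathcal V^\circ_\theta$ is contained in an edge of $Z$, we have (b). If not, take a maximal run of consecutive vertices of $Z$ outside $\mathcal V^\circ_\theta$. Its two neighbors on $Z$ are distinct and nonadjacent, which gives (a).

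Rotate all sectors so that $\theta=0$, and view the arcs of $k_0,\dots,k_m$ as intervals in $(-\pi,\pi)$. For each of these vertices $v$, set $C_{vv}=1+\mathbf i\mu_v$, so that
$$g_v(\varphi):=(C_\varphi)_{vv}=\cos\varphi+\mu_v\sin\varphi.$$
We choose the real numbers $\mu_v$ as follows.

- If $v\in\mathcal V^\circ_0$, require $g_v>0$ on $J_v$. The values of $\mu_v$ that achieve this form an open set containing $\tan\gamma_v$. We can therefore take them distinct for distinct vertices.
- Otherwise $J_v\subseteq[0,\pi)$ or $J_v\subseteq(-\pi,0]$. Put $\mu_v=M$ or $\mu_v=-M$, respectively.

Take $M$ large. Then $g_v\ge0$ on $J_v$ for all these vertices. If $v\notin\mathcal V^\circ_0$, then also $g_v\ge g_u$ on $J_v$ for every $u\in\{k_0,\dots,k_m\}$.

Each edge $\{k_{r-1},k_r\}$, $1\le r\le m$, can be written as $\{u,v\}$ with $v\notin\mathcal V^\circ_0$. Set $C_{uv}=C_{vu}=C_{uu}$. Then
$$C_\varphi[\{u,v\}]=\begin{bmatrix}g_u&g_u\\g_u&g_v\end{bmatrix}\succeq0\qquad\text{on }J_u\cap J_v.$$
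Set all other specified entries to zero, including those at $\{k_0,k_m\}$ in case (b). A clique contains at most two of $k_0,\dots,k_m$, so $C\in\mathbf{PSS}_{\mathcal G}$.

Suppose that $C$ has a completion $F\in\mathbf{SS}[\boldsymbol\alpha,\boldsymbol\beta]$. Then $F_0[\{k_0,\dots,k_m\}]$ is a Gram matrix of unit vectors whose consecutive inner products equal $1$. As in the classical argument for cycles [6], the vectors coincide, so $(F_0)_{k_0k_m}=1$. In case (b) this contradicts the specified value $0$.

In case (a), we get $(F_\varphi)_{k_0k_m}=\cos\varphi+\nu\sin\varphi$ for some $\nu\in\mathbb C$. The matrix $F_\varphi[\{k_0,k_m\}]$ is PSD for all $\varphi$ near $0$. Write $\mu=\mu_{k_0}$, $\mu'=\mu_{k_m}$, and $t=\tan\varphi$. Taking the determinant gives
$$(\mu+\mu'-2\operatorname{Re}\nu)\,t+(\mu\mu'-|\nu|^2)\,t^2\ge0$$
for small $t$ of either sign. Hence $\operatorname{Re}\nu=(\mu+\mu')/2$ and $\mu\mu'\ge(\mu+\mu')^2/4$. This forces $\mu=\mu'$, contrary to our choice. ∎

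When all intervals fit in a window shorter than $\pi$, the criterion takes a simple form.

**Corollary 4.3.** *Suppose that $\max_i\beta_i-\min_i\alpha_i<\pi$. The statements of Theorem 4.2 hold if and only if $\mathcal G$ is chordal and*
$$\alpha_k\ge\min(\alpha_i,\alpha_j),\qquad\beta_k\le\max(\beta_i,\beta_j)\tag{4.3}$$
*whenever $k$ lies on an induced path with ends $i$ and $j$.*

*Proof.* The $J_i$ have a common interior point $\theta_0$, so they can be treated as real intervals in $(\theta_0-\pi,\theta_0+\pi)$. Condition (4.3) says that $J_i\cap J_j\subseteq J_k$.

If $\mathcal G$ is chordal, a hole of $\mathcal G_\theta$ must pass through $\infty$. It gives an induced path with ends $i,j$ and an inner vertex $k$ such that $\theta\in\operatorname{int}(J_i\cap J_j)$ and $\theta\notin\operatorname{int}J_k$. This is excluded by (4.3).

Conversely, let all $\mathcal G_\theta$ be chordal. Then $\mathcal G$ is chordal, being an induced subgraph of $\mathcal G_{\theta_0}$. If (4.3) fails on an induced path $P$, then $J_P$ has an endpoint $\theta$ in the interior of $J_i\cap J_j$. A maximal run of vertices of $P$ outside $\mathcal V^\circ_\theta$, its two neighbors on $P$, and $\infty$ then form a hole of $\mathcal G_\theta$. ∎

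Condition (4.3) says that the sublevel sets of $\boldsymbol\beta$ and of $-\boldsymbol\alpha$ are convex in the sense of Farber and Jamison [4].

**Remark 4.4.** For equal intervals, (4.3) holds automatically. In that case $\mathbf R=\mathbf{SS}[\beta-\frac\pi2,\alpha+\frac\pi2]$, because any $\mathbf{SS}[\alpha',\beta']$ consists of the matrices $e^{\mathbf i\alpha'}P+e^{\mathbf i\beta'}Q$ with $P,Q\succeq0$. The map $(\alpha,\beta)\mapsto(\beta-\frac\pi2,\alpha+\frac\pi2)$ is an involution on the pairs with $0<\beta-\alpha<\pi$. Thus both parts of [12, Thm. 4.5] are recovered.

In general, statement 1 needs at most $2n$ chordality tests, one at each endpoint of an arc. At any other angle, $\infty$ is adjacent to all of $\mathcal V_\theta$, and $\mathcal V_\theta\subseteq\mathcal V_{\theta'}$ for the next endpoint $\theta'$.

We turn to the second question. For a subtree $\mathcal S$ of a clique tree, put $U_{\mathcal S}=\bigcup_{t\in\mathcal S}K_t$. For every completion $F$, the cone $\sigma(F[U_{\mathcal S}])$ contains $\sigma(C[K_t])$ for each $t\in\mathcal S$. All these lower bounds can be attained together.

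**Theorem 4.5.** *Let $C$ be any partial complex matrix with a chordal pattern $\mathcal G$, and let $\mathcal T$ be a clique tree of $\mathcal G$. Then $C$ has a completion $F$ such that*
$$\sigma\big(F[U_{\mathcal S}]\big)=\operatorname{cl}\sum_{t\in\mathcal S}\sigma\big(C[K_t]\big)\qquad\text{for every subtree }\mathcal S\text{ of }\mathcal T.\tag{4.4}$$
*In particular, if all specified blocks lie in $\mathbf{SS}[\alpha,\beta]$, then so does $F$. The largest and smallest phases of each $F[U_{\mathcal S}]$ are then the largest and smallest phases among the blocks $C[K_t]$, $t\in\mathcal S$.*

*Proof.* Let $\Sigma_{\mathcal S}$ be the right side of (4.4). It suffices to verify the hypotheses of Lemma 3.3 for the pairs $(U_{\mathcal S},\Sigma_{\mathcal S})$. With $I_t=J(\sigma(C[K_t]))$, we have $J(\Sigma_{\mathcal S})=\bigcap_{t\in\mathcal S}I_t$.

For a non-edge $\{i,j\}$, the subtrees $\mathcal T_i$ and $\mathcal T_j$ are disjoint. Let $\mathcal P_{ij}$ be the shortest path joining them, including its ends. Then $i,j\in U_{\mathcal S}$ if and only if $\mathcal P_{ij}\subseteq\mathcal S$. So (H1) holds with $J_{ij}=\bigcap_{t\in\mathcal P_{ij}}I_t$.

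For (H3), fix $\theta$ and a weakly feasible $Y$. Consider the forests induced by
$$\mathcal A=\{t:\theta\in I_t\},\qquad\mathcal A^\circ=\{t:\theta\in\operatorname{int}I_t\}.$$
Let $\mathcal B$ be a component of $\mathcal A$. Contract each component $\mathcal S$ of $\mathcal A^\circ$ inside $\mathcal B$ to a single node, labeled by $U_{\mathcal S}$. Every other node $t$ keeps its label $K_t$. The matrix $Y$ is PSD on every label. For contracted nodes this is weak feasibility, and for the others $Y[K_t]=C_\theta[K_t]\succeq0$.

Join two indices of $U_{\mathcal B}$ when they share a label. The contracted tree is a clique tree of the resulting graph. That graph is therefore chordal, and each of its cliques lies in a label. Lemma 2.1 gives a PSD matrix $X^{\mathcal B}$ on $U_{\mathcal B}$ that agrees with $Y$ on all labels.

We check that these matrices fit together. Suppose that $i,j\in U_{\mathcal B}$ are equal or adjacent in $\mathcal G$. Then $\mathcal T_i$, $\mathcal T_j$, and $\mathcal B$ intersect pairwise and so share a node. Hence $X^{\mathcal B}_{ij}=(C_\theta)_{ij}$. A non-edge $\{i,j\}$ lies in $U_{\mathcal B}$ for at most one component $\mathcal B$, since that component must contain $\mathcal P_{ij}$.

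Thus the $X^{\mathcal B}$ are principal submatrices of one Hermitian completion $X$ of $C_\theta$. It is feasible, because each subtree contained in $\mathcal A$ lies in one component. If $\theta\in\operatorname{int}J_{ij}$, then $\mathcal P_{ij}\subseteq\mathcal A^\circ$, so $i$ and $j$ share a label and $X_{ij}=Y_{ij}$. This proves (H3).

The same construction without contractions uses only the blocks $C_\theta[K_t]$ and proves (H2). ∎

**Example 4.6.** Let $\mathcal G$ be the star with center $0$ and leaves $1,\dots,m$. Prescribe a unit diagonal and $C_{0j}=C_{j0}=\mathbf it_j$, where $0<t_j\le1$. The block on $\{0,j\}$ has phases $\pm\arctan t_j$. Use the clique tree with center $\{0\}$ and leaves $\{0,j\}$. Theorem 4.5 gives one completion in which, for each of the $2^m-1$ nonempty sets $L$ of leaves, the block on $\{0\}\cup L$ has extreme phases $\pm\arctan\max_{j\in L}t_j$.

Now take $t_m=1$ and $t_j=t<1$ for $j<m$. The best global interval is $[-\frac\pi4,\frac\pi4]$. The two central PSD completions used in [12] for this interval give $F_{jk}=t_jt_k$ for distinct leaves. On $\{0,\dots,m-1\}$, that matrix has largest phase
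$$\arctan\left(t\sqrt{\frac{m-1}{1+(m-2)t^2}}\right),$$
as one sees on the span of $e_0$ and $e_1+\dots+e_{m-1}$. This tends to $\pi/4$ as $m\to\infty$, whereas Theorem 4.5 achieves $\arctan t$.

Optimality on *all* connected vertex sets is impossible in general. Take $m=3$ and all $t_j=1$, and add the edge $\{1,2\}$ with $C_{12}=C_{21}=0$. All specified blocks have Hermitian part $I$, so optimality on the whole matrix requires $F_0\succeq0$. Optimality on $\{0,1,3\}$ and $\{0,2,3\}$ requires $F_{\pm\pi/4}$ to be PSD on these sets, which forces $(F_0)_{13}=(F_0)_{23}=1$. But then $\det F_0[\{1,2,3\}]=-1$.

One might also try to replace the sector by another region, such as a disk or a sector truncated by a gain bound. The next result rules this out.

**Proposition 4.7.** *Let $\Omega\subset\mathbb C$ be a closed convex set that has interior points and contains no line. Suppose that $\mathcal G$ is not a disjoint union of complete graphs. If every partial matrix with pattern $\mathcal G$ and with $W(C[K])\subseteq\Omega$ for all cliques $K$ has a completion with $W(F)\subseteq\Omega$, then $\Omega$ is a translate of a sector.*

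*Proof.* See Appendix A. ∎

## 5. Characterization of the central completion

The proof of Lemma 3.3 involves a limit. For strictly feasible data, a completion can instead be found by solving one linear system. In the setting of Theorem 4.2, assume that:

- every $\mathcal G_\theta$ is chordal;
- $J_i\cap J_j$ has interior points for every non-edge, as it does in the setting of Corollary 4.3;
- $C_\theta[K]\succ0$ for every $\theta$ and every clique $K\subseteq\mathcal V_\theta$.

At each angle, fix $v_r,U_r,w_r,s_r$ as in the proof of Theorem 4.2. They do not depend on the unspecified entries, and now $s_r>0$. Consider the equations
$$F_\theta[U_r,v_r]=F_\theta[U_r]\,w_r\qquad\text{for all }\theta\text{ and }r\tag{5.1}$$
for a completion $F$. The rows indexed by $N_r$ hold automatically. Each non-edge $\{i,j\}$ contributes one complex equation at each of the two endpoints of $J_i\cap J_j$. So (5.1) is a square real linear system for the unspecified entries.

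Call $F$ *strict* if $F_\theta[\mathcal V_\theta]\succ0$ for all $\theta$, and in that case put
$$\Delta_\theta(F)=\frac{\det F_\theta[\mathcal V_\theta]}{\det F_\theta[\mathcal V^\circ_\theta]}.$$
This equals $1$ for all but at most $2n$ angles.

**Theorem 5.1.** *The system (5.1) has exactly one solution $F^{\mathrm c}$. This completion is strict, and it maximizes every $\Delta_\theta$ over the strict completions of $C$. It is the only maximizer of $\prod_\theta\Delta_\theta$, and so it does not depend on the chosen orderings.*

*Proof.* Run the proof of Lemma 3.3 using (4.1) for (H3). Every iterate after the initial one satisfies the linear equations (4.1), and hence so do the limits $X_k$. Thus the affine space $\mathbb A$ of solutions of (5.1) meets $\mathbf{SS}[\boldsymbol\alpha,\boldsymbol\beta]$.

We claim that every $F$ in this intersection is strict. Suppose that $x\ne0$ has support $U\subseteq\mathcal V_\theta$ and $x^{\mathsf H}F_\theta x=0$. The function $\varphi\mapsto\operatorname{Re}(e^{-\mathbf i\varphi}x^{\mathsf H}Fx)$ is nonnegative on $J_U$. If it vanishes at an interior point, it vanishes identically. So we may assume that $\theta$ is an endpoint of $J_U$, which means $U\not\subseteq\mathcal V^\circ_\theta$. For the largest $r$ with $v_r\in U$, identity (4.2) gives $x^{\mathsf H}F_\theta x\ge s_r|x_{v_r}|^2>0$. This contradiction proves the claim.

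Strictness is an open condition, because the set of atoms is compact. The intersection is therefore nonempty, open, and closed in $\mathbb A$, so it equals $\mathbb A$. It is also bounded, because each unspecified $(F_\theta)_{ij}$ is bounded in terms of the diagonal on an arc of positive length. Hence $\mathbb A$ is a single point.

Now let $F$ be any strict completion. Then $\Delta_\theta(F)$ is the product of the Schur complements
$$\frac{\det F_\theta[U_{r+1}]}{\det F_\theta[U_r]}=\min_y\begin{bmatrix}y\\1\end{bmatrix}^{\mathsf H}F_\theta[U_{r+1}]\begin{bmatrix}y\\1\end{bmatrix}\le s_r.$$
The bound comes from the choice $y=-w_r$, which involves only specified entries. Equality holds exactly when $-w_r$ is the minimizer, and this is the corresponding equation in (5.1). ∎

**Remark 5.2.** For equal intervals and a banded pattern, $F^{\mathrm c}$ is the central completion proposed in [12, Sec. 6]. It is asked there whether this completion has a banded inverse. It need not. Take the interval $[-\frac\pi4,\frac\pi4]$ and the tridiagonal $3\times3$ pattern, with unit diagonal and all specified off-diagonal entries equal to $\mathbf it$, where $0<t<1$. Then $F^{\mathrm c}_{13}=F^{\mathrm c}_{31}=t^2$. The $(1,3)$ entry of the inverse is $-2t^2/\det F^{\mathrm c}\ne0$.

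## 6. Conclusion

We have determined when completion and decomposition reduce to cliques under phase bounds that vary with the index. We have also shown that a chordal partial matrix has a completion with optimal extreme phases on every subtree of a given clique tree. Both results rest on Lemma 3.3, which turns PSD extensions at individual angles into one complex completion.

Two questions remain. We do not know whether all completions in $\mathbf{SS}[\boldsymbol\alpha,\boldsymbol\beta]$ can be parameterized by contractions, as they are for equal intervals and banded patterns in [12]. It would also be useful to describe all families of vertex sets on which simultaneous optimality is always possible.

## Appendix A. Proof of Proposition 4.7

For $|u|=1$, let $h(u)=\inf_{w\in\Omega}\operatorname{Re}(\bar uw)$. Since $\Omega$ contains no line, $h$ is finite on some open arc. By separation, $W(A)\subseteq\Omega$ if and only if $A_\theta-h(u)I\succeq0$ for all $u=e^{\mathbf i\theta}$ at which $h$ is finite.

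For $z\in\Omega$, put $d_z(u)=\operatorname{Re}(\bar uz)-h(u)\in[0,\infty]$. This function is lower semicontinuous in $u$, and it is positive when $z\in\operatorname{int}\Omega$. As a function of $u$, an off-diagonal entry of $A_\theta$ is an arbitrary element of $\mathcal L=\operatorname{span}_{\mathbb C}\{u,\bar u\}$.

Fix $c\in\operatorname{int}\Omega$. We use the maximal ellipse argument that goes back to John (see [2]). The PSD quadratic forms $Q$ on $\mathbb C=\mathbb R^2$ with $Q\le d_c^2$ on the unit circle form a compact set. Choose one of maximal determinant. It is positive definite.

This form satisfies $Q=d_c^2$ at two unit vectors $u_1,u_2$ that are independent over $\mathbb R$. Otherwise all points of equality lie in some pair $\{\pm u\}$. Choose a form $Q'$ with $Q'(u)<0$ and $\operatorname{tr}(Q^{-1}Q')>0$. By lower semicontinuity, $Q+\varepsilon Q'\le d_c^2$ for small $\varepsilon>0$, and this form has a larger determinant, a contradiction.

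Write $Q=|\ell|^2$, where $\ell\in\mathcal L$ is invertible as a real linear map. Let $z\in\operatorname{int}\Omega$, and let $d_zd_c$ attain its minimum $\tau>0$ at $u_0$.

The graph $\mathcal G$ has an induced path with three vertices, which we label $1,0,2$ in order. Put $C_{11}=z$, and let all other diagonal entries be $c$. Choose the entries on the two edges so that $(C_\theta)_{02}=\ell(u)$ and $(C_\theta)_{10}=\lambda(u)$, where $\lambda(u)$ is either $\sqrt\tau\,u$ or $\sqrt\tau\,\bar u$. Set the remaining specified entries to zero. Since $|\ell|^2\le d_c^2$ and $|\lambda|^2\le d_zd_c$, every specified block has numerical range in $\Omega$.

Let $F$ be a completion with $W(F)\subseteq\Omega$. In $(F_\theta-h(u)I)[\{1,0,2\}]$, take the Schur complement of the entry $(0,0)$. At each point of $Z=\{u_0,u_1,u_2\}$, this complement is PSD and has a zero diagonal entry. Hence
$$(F_\theta)_{12}=\lambda g\quad\text{on }Z,\qquad\text{where }g=\ell/d_c.$$
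The two choices of $\lambda$ span $\mathcal L$, so multiplication by $g$ preserves the space $\mathcal L|_Z$. This space has dimension at most two, and it contains $u$, $ug$, and $ug^2$.

The function $g$ is injective on $Z$, since $\ell$ maps distinct rays to distinct rays. If $Z$ had three points, the three functions would be independent by the Vandermonde determinant. Therefore $u_0\in\{u_1,u_2\}$.

We have shown that
$$\min_{r=1,2}d_z(u_r)d_c(u_r)\le d_z(u)d_c(u)$$
for all $z\in\operatorname{int}\Omega$ and all unit $u$. Let $z$ tend to a boundary point $w$, and let $u$ be an inner normal at $w$. The right side tends to zero, so $d_w(u_1)=0$ or $d_w(u_2)=0$.

Thus $\partial\Omega$ lies on the two nonparallel supporting lines with normals $u_1$ and $u_2$. The open sector that they bound and that contains $c$ is connected and misses $\partial\Omega$, so it lies in $\Omega$. Hence $\Omega$ is its closure. ∎

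## References

1. J. Agler, J. W. Helton, S. McCullough, and L. Rodman, *Positive semidefinite matrices with a given sparsity pattern*, Linear Algebra Appl., 107 (1988), pp. 101–149.
2. K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.
3. G. A. Dirac, *On rigid circuit graphs*, Abh. Math. Sem. Univ. Hamburg, 25 (1961), pp. 71–76.
4. M. Farber and R. E. Jamison, *Convexity in graphs and hypergraphs*, SIAM J. Algebraic Discrete Methods, 7 (1986), pp. 433–444.
5. F. Gavril, *The intersection graphs of subtrees in trees are exactly the chordal graphs*, J. Combin. Theory Ser. B, 16 (1974), pp. 47–56.
6. R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl., 58 (1984), pp. 109–124.
7. D. W. Hadwin, K. J. Harrison, and J. A. Ward, *Numerical ranges and matrix completions*, Linear Algebra Appl., 315 (2000), pp. 145–154.
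8. C. R. Johnson and M. E. Lundquist, *Numerical ranges for partial matrices*, Oper. Theory Adv. Appl., 50 (1991), pp. 283–291.
9. V. I. Paulsen, S. C. Power, and R. R. Smith, *Schur products and matrix completions*, J. Funct. Anal., 85 (1989), pp. 151–178.
10. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
11. D. Wang, W. Chen, S. Z. Khong, and L. Qiu, *On the phases of a complex matrix*, Linear Algebra Appl., 593 (2020), pp. 152–179.
12. D. Zhang, A. Ringh, and L. Qiu, *Matrix completion and decomposition in phase-bounded cones*, SIAM J. Matrix Anal. Appl., 46 (2025), pp. 837–857. Statement numbers refer to arXiv:2409.10282.
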